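# EMPIRICAL BAYES ESTIMATION OF MULTINOMIAL PARAMETERS WITH SYMMETRIC PRIORS: RATES UNIFORM IN THE NUMBER OF CATEGORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study nonparametric empirical Bayes estimation of a multinomial probability vector under squared error loss, with $N\ge2$ trials per experiment, $k$ categories and $n$ past experiments. The prior is assumed invariant under permutations of the categories. For $k\ge3$ the Bayes estimator is not identified, but we prove that the marginal distribution determines it stably, up to an error exponentially small in $N$, uniformly in $k$. For every $\gamma\in(0,1)$, the maximum likelihood empirical Bayes estimator has regret at most $\exp(CN^{1/3}\log^2N)\,n^{\gamma-1}+Ce^{-cN}$, where $C$ and $c$ depend only on $\gamma$. As $N\to\infty$, the minimax regret has three regimes. It is of order $1/N$ if $k\ge N^{1/3}$ and $\log n$ is at most a small multiple of $(N/\log N)^{1/3}$. It is $n^{-1+o(1)}$ if $N^{1/3}\log^2N\ll\log n\ll N$. It is $e^{-\Theta(N)}$ if $k\ge3$ and $\log n$ is at least a constant multiple of $N$. Without symmetry it is at least $1/(64N^2)$ for every $n$, once $k\ge4N^4$.

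*Key Words and Phrases:* empirical Bayes, symmetric prior, multinomial distribution, identifiability, exchangeable partition, minimax regret.

## 1. INTRODUCTION

Let $Y=(Y_1,\dots,Y_k)$ be the category counts in $N$ independent trials with probability vector $p=(p_1,\dots,p_k)$, and let $p$ be the value of a random vector $P$ with prior distribution $G$. For a count vector $y$ of size $|y|=\sum_i y_i=m$, write $f_G^m(y)=m!\int\prod_i (p_i^{y_i}/y_i!)\,dG(p)$, and put $f_G=f_G^N$. Under the loss $\|a-p\|^2=\sum_i(a_i-p_i)^2$, the Bayes estimator has coordinates

$$\varphi_{G,i}(y)=\frac{y_i+1}{N+1}\,\frac{f_G^{N+1}(y+e_i)}{f_G(y)},\tag{1.1}$$

where $e_i$ is the $i$th unit vector. We set $\varphi_G(y)=y/N$ if $f_G(y)=0$, and denote the minimum Bayes risk by $r(G)$.

Past experiments reveal the denominator of (1.1), whereas the numerator involves one more trial. This is the obstruction found by Robbins (1956, 1964) in the binomial case $k=2$. It disappears if $N$ is even and the prior is symmetric about $1/2$. For that case Liang (1989) constructed an estimator with regret $O(n^{-1})$, the constant depending on $N$ and $G$. For arbitrary binomial priors, Skibinsky (1968) bounded the cost of the missing trial by $2^{-N}$. Li and Yang (2026) found the exact exponential base, about $3.583$, of the resulting worst-case regret. They also extended the bound $2^{-N}$ to monotone binary regression with known marginal distribution. Their proof of that bound confines an unidentified moment to an interval of length $4^{-N}$ and sums over the $2^N$ response patterns. With $k$ categories there are $k^N$ patterns, and for unrestricted priors no exponentially small bound holds uniformly in $k$ (Theorem 4.2(d)).

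With many categories, symmetry says that the labels carry no prior information. This is the usual position in species sampling (Good (1953), Kingman (1978)). Orlitsky and Suresh (2015) and Han, Niles-Weed, Shen and Wu (2025) studied competition with label-invariant Bayes estimators when there are no past experiments. Under Poisson sampling and Kullback–Leibler loss, the best regret for large $k$ is then $N^{-2/3}$, up to logarithmic factors in $N$ and $k$. To our knowledge, it has not been known how far past experiments can reduce the regret when $k$ is unrestricted.

We show that symmetry reduces Robbins's obstruction to an exponentially small term for any number of categories. The central result is Theorem 3.1: under a symmetric prior, the distribution of $N$ trials stably determines that of $N+1$ trials up to an error $Ce^{-cN}$, with constants free of $k$. Theorem 4.1 turns this into a regret bound for an estimator with no tuning parameter. Theorem 4.2 gives lower bounds, and Corollary 4.1 states the three regimes of the minimax regret. We do not determine the exact base of the exponential term, or the logarithmic factors in the threshold $\log n\approx N^{1/3}$.

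## 2. CONSTRUCTION OF EMPIRICAL BAYES ESTIMATORS

Let $(Y^{(j)},P^{(j)})$, $j=1,\dots,n$, be independent copies of the current pair $(Y,P)$. Only the counts are observed. Throughout, $n\ge1$, $N\ge2$ and $k\ge2$. Except in Theorem 4.2(d), all priors satisfy the following condition.

**Assumption A:** The prior distribution is invariant under all permutations of the $k$ coordinates.

The *profile* $\lambda(y)$ of a count vector is the multiset of its nonzero entries, which is a partition of $|y|$. Its number of parts is denoted by $\ell$, and its parts equal to 1 are called *singletons*. Let $q_G$ be the distribution of $\lambda(Y)$. For nonnegative functions put $H^2(f,f')=\sum(\sqrt f-\sqrt{f'})^2$. For two priors $G,G'$ write $H_m=H(f_G^m,f_{G'}^m)$.

**Lemma 2.1.** Under Assumption A:

(a) $H_m$ is nondecreasing in $m$, and equals the distance $H$ between the two distributions of the profile of $m$ trials.

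(b) $\sum_y f_G(y)\|\varphi_G(y)-\varphi_{G'}(y)\|^2\le16H_{N+1}^2$.

*Proof:* (a) Deleting a randomly chosen trial cannot increase $H$. The second assertion holds because $f_G^m$ and $f_{G'}^m$ are constant on the vectors with a given profile.

(b) Regard $f_G\varphi_G$ as a probability function of $(y,i)$. By (1.1), $H(f_G\varphi_G,f_{G'}\varphi_{G'})=H_{N+1}$. Hence $H(f_G\varphi_G,f_G\varphi_{G'})\le H_{N+1}+H_N\le2H_{N+1}$. Now use $\|a-b\|\le\|a-b\|_1\le2H(a,b)$ for probability vectors $a,b$. □

Following Kiefer and Wolfowitz (1956), let $\hat G_n$ be a measurably chosen maximizer of $\prod_{j=1}^n f_{G'}(Y^{(j)})$ over all symmetric priors $G'$. A maximizer exists by compactness, and it also maximizes $\prod_j q_{G'}(\lambda(Y^{(j)}))$. Our estimator is

$$\varphi_n^*=\varphi_{\hat G_n}.$$

**Remark 2.1.** This estimator is monotone: $y_i\ge y_j$ implies $\varphi^*_{n,i}(y)\ge\varphi^*_{n,j}(y)$. Indeed, write $p^y=\prod_l p_l^{y_l}$ and $s=y_i-y_j$. For symmetric $G$,

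$$\int(p_i-p_j)p^y\,dG=\tfrac12\int(p_i-p_j)(p_i^s-p_j^s)\,p^{y-se_i}\,dG\ge0 .$$

## 3. STABILITY OF THE BAYES ESTIMATOR

The data control $H_N$, while Lemma 2.1 requires $H_{N+1}$. To compare the two, we approximate the probability of an outcome of $N+1$ trials by an alternating sum of probabilities of smaller outcomes. Liang (1989) used an exact alternating sum for $k=2$. Ours are finite differences of high order, taken in the large counts when few categories are seen and in the number of singletons when many are seen.

Put $M=N+1$. Given $p$, let $Z_1,\dots,Z_k$ be independent Poisson variables with means $x_i=Mp_i$. An *outcome* means either a count vector or a profile. Let $Q_p$ denote the probability function of $Z$ or of $\lambda(Z)$, as appropriate, and let $Q_G=\int Q_p\,dG$. Fix symmetric priors $G,G'$ and put $h=(\sqrt{Q_G}-\sqrt{Q_{G'}})^2$. By Assumption A, the value of $h$ at a profile is the sum of its values at the corresponding vectors. With $\pi_m=e^{-M}M^m/m!$, Lemma 2.1(a) and Stirling's formula give, for either kind of outcome,

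$$\sum_{|z|\le N}h(z)=\sum_{m\le N}\pi_mH_m^2\le H_N^2,\qquad \sum_{|y|=M}h(y)=\pi_MH_M^2\ge\frac{H_M^2}{3\sqrt M}.\tag{3.1}$$

**Definition 3.1.** Let $K\ge1$ and $\delta>0$. A set $\mathcal A$ of outcomes of size $M$, all of one kind, is *$(K,\delta)$-reducible* if there are weights $W(y,z)$, for $y\in\mathcal A$ and $|z|\le N$, not depending on $p$, such that

(i) $\sum_{y\in\mathcal A}|W(y,z)|\le K$ for every $z$;

(ii) $\sum_{y\in\mathcal A}\big|Q_p(y)-\sum_zW(y,z)Q_p(z)\big|\le\delta$ for every $p$;

(iii) $\sum_{y\in\mathcal A}\big(\sum_z|W(y,z)|Q_p(z)-KQ_p(y)\big)_+\le\delta$ for every $p$.

**Lemma 3.1.** If $\mathcal A$ is $(K,\delta)$-reducible, then $\sum_{y\in\mathcal A}h(y)\le9K^2H_N^2+8\delta$.

*Proof:* Let $S=Q_G+Q_{G'}$ and $\Delta=Q_G-Q_{G'}$. In matrix notation, define on $\mathcal A$

$$a=|\Delta-W\Delta|,\qquad v=(|W|S-KS)_+,\qquad b=|W|h .$$

Integrating (ii) and (iii) over both priors gives $\sum a\le2\delta$ and $\sum v\le2\delta$. By (i) and (3.1), $\sum b\le KH_N^2$. Since $|\Delta|\le\sqrt{2Sh}$, the Cauchy–Schwarz inequality gives $|W\Delta|\le\sqrt{2(KS+v)b}$. Thus $|\Delta|\le\alpha+\beta$, where $\alpha=\sqrt{2KSb}$ and $\beta=a+v+b/2$.

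We have $h\le|\Delta|$, and $h\le\Delta^2/S$ where $S>0$. So $h\le8Kb$ where $\beta\le\alpha$, and $h\le2\beta$ elsewhere. Summing the inequality $h\le(8K+1)b+2a+2v$ proves the lemma. □

For an integer $B\ge2$, let $\mathcal A_1$ be the set of count vectors of size $M$ with $\ell\le M/(2B)$. Let $\mathcal A_2$ be the set of profiles of size $M$ with $\ell>M/(2B)$.

**Lemma 3.2.** For each $\theta\in(0,1)$ there are $B\ge2$ and $c>0$, depending only on $\theta$, such that $\mathcal A_1$ is $(23^r,\theta^r)$-reducible for all integers $1\le r\le cM$.

*Proof:* Put $\varepsilon=\theta/2$ and $\varepsilon'=\varepsilon/(2e)$, and choose $\tau\ge1$ with $23(4/23)^\tau\le\theta$. Let $I(u)=\log u-1+1/u$ for $u>0$. The ratio $I(u)/\log(2+u)$ is continuous, vanishes only at $u=1$, and has limits $\infty$ at 0 and 1 at $\infty$. Hence there is $\kappa>0$ with $I(u)\ge2\kappa\log(2+u)$ whenever $|u-1|>\varepsilon$. Choose $B\ge2$ such that

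$$\kappa B\ge\tau,\qquad\sum_{m\ge B}2^{1-\kappa m}\le\varepsilon',$$

and put $c=\varepsilon'/B$.

Given a count vector $y$, assign $t_i=\lfloor y_i/B\rfloor$ tokens to category $i$. On $\mathcal A_1$ their total number satisfies $T\ge M/B-\ell\ge M/(2B)\ge r$. Therefore

$$\binom Tj\ge\Big(\frac M{2Bj}\Big)^j,\qquad1\le j\le r.\tag{3.2}$$

When $Q_p(y)>0$, give each token of category $i$ the value $u=y_i/x_i$. For a function $g$, let $A_j(g)$ be the average, over all sets of $j$ tokens, of the product of $g(u)$ over the set.

*Step 1: a moment bound.* Suppose that $g\ge0$, that $g\le g_0$ on $[1-\varepsilon,1+\varepsilon]$, and that $1+g(u)\le(2+u)^\tau$ for all $u$. We claim that

$$\sum_{y\in\mathcal A_1}Q_p(y)A_r(g)\le(g_0+\varepsilon)^r.\tag{3.3}$$

Let $\tilde g(u)=g(u)1\{|u-1|>\varepsilon\}$. For $m\ge1$ and $u=m/x_i$, the inequality $m!\ge(m/e)^m$ gives $\Pr(Z_i=m)\le e^{-mI(u)}$. If also $m\ge B$ and $|u-1|>\varepsilon$, then

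$$\Pr(Z_i=m)(1+g(u))^{m/B}\le(2+u)^{-\kappa m}\le u^{-1}2^{1-\kappa m}\le\frac{x_i}B\,2^{1-\kappa m}.$$

For $0\le s\le1$ and integers $t\ge0$, convexity gives $(1+s\tilde g)^t-1\le s\{(1+\tilde g)^t-1\}$. By independence,

$$E\prod_{i:\,x_i>0}\big(1+s\tilde g(Z_i/x_i)\big)^{\lfloor Z_i/B\rfloor}\le\prod_i\Big(1+\frac{s\varepsilon'x_i}B\Big)\le e^{s\varepsilon'M/B}.$$

The product on the left has nonnegative coefficients in $s$, and the coefficient of $s^j$ is $\binom TjA_j(\tilde g)$. For $1\le j\le r$, take $s=jB/(\varepsilon'M)\le1$. The expectation of this coefficient is then at most $\{\varepsilon M/(2Bj)\}^j$. By (3.2), $\sum_{\mathcal A_1}Q_pA_j(\tilde g)\le\varepsilon^j$. Since $A_r(g)\le\sum_{j=0}^r\binom rjg_0^{r-j}A_j(\tilde g)$, the claim (3.3) follows.

*Step 2: the weights.* For $y\in\mathcal A_1$ and an integer vector $d$ with $0\le d_i\le t_i$ and $1\le|d|=j\le r$, set

$$W(y,y-d)=(-1)^{j+1}\binom rj\binom Tj^{-1}\prod_i\binom{t_i}{d_i}\frac{y_i^{d_i}(y_i-d_i)!}{y_i!}.$$

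All other weights are zero. Note that $d_i\le y_i/2$. So if $Q_p(y)=0$, then $Q_p(y-d)=0$ for all these $d$, and $y$ contributes nothing to (ii) or (iii). If $Q_p(y)>0$, expanding the products gives

$$Q_p(y)-(WQ_p)(y)=Q_p(y)A_r(1-u),\qquad(|W|Q_p)(y)\le Q_p(y)A_r(1+u).$$

Condition (ii) now follows from (3.3) with $g(u)=|1-u|$ and $g_0=\varepsilon$.

Next take $g(u)=(1+u)^\tau$ and $g_0=3^\tau$. Jensen's inequality and (3.3) give $\sum_{\mathcal A_1}Q_p\{A_r(1+u)\}^\tau\le4^{\tau r}$. Because $(a-K)_+\le a^\tau K^{1-\tau}$ for $a\ge0$, the sum in (iii) with $K=23^r$ is at most $\{23(4/23)^\tau\}^r\le\theta^r$.

Finally fix $z=y-d$. Then $y_i\le2z_i$, so $\binom{t_i}{d_i}\le(2z_i/B)^{d_i}/d_i!$ and $y_i^{d_i}(y_i-d_i)!/y_i!\le2^{d_i}$. By (3.2) and the multinomial theorem,

$$\sum_y|W(y,z)|\le\sum_{j=1}^r\binom rj\Big(\frac{2Bj}M\Big)^j\frac{(4M/B)^j}{j!}\le(1+8e)^r\le23^r.$$

This is condition (i). □

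**Lemma 3.3.** For each $B\ge2$ there is $K_B\ge2$ with the following property. For each $\theta\in(0,1)$ there is $c>0$, depending only on $B$ and $\theta$, such that $\mathcal A_2$ is $(K_B^r,\theta^r)$-reducible for all integers $1\le r\le cM$.

*Proof:* Put $\kappa=e^{-8B}/(64B)$ and $K_B=2/\kappa$, and assume $r\le M/(4B)$. Let $\lambda^{(j)}$ be the profile $\lambda$ with $j$ singletons removed. Terms involving $\lambda^{(j)}$ are omitted if $\lambda$ has fewer than $j$ singletons. Set

$$W(\lambda,\lambda^{(j)})=(-1)^{j+1}\binom rj,\qquad1\le j\le r,$$

with all other weights zero. Different pairs $(\lambda,j)$, with $\lambda\in\mathcal A_2$ and $j\ge0$, give different profiles $\lambda^{(j)}$. In particular, (i) holds.

Fix $p$ and let $L=\{i:x_i\le8B\}$. At most $M/(8B)$ categories lie outside $L$.

*Case 1: $\sum_Lx_i\le M/(32B)$.* Each $\lambda^{(j)}$, $0\le j\le r$, has more than $M/(4B)$ parts. If $\lambda(Z)$ is one of these profiles, then $\sum_LZ_i\ge M/(8B)$. By the Poisson Chernoff bound, the sums in (ii) and (iii) are both at most

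$$2^r(e/4)^{M/(8B)}.\tag{3.4}$$

*Case 2: $\sum_Lx_i>M/(32B)$.* Let $U=\sum_Lx_i1\{Z_i=0\}$. Then $EU\ge2\kappa M$ and $\sum_Lx_i^2\le8BM$. The inequality of Hoeffding (1963) gives

$$\Pr(U<\kappa M)\le\rho:=e^{-\kappa^2M/(4B)}.$$

Condition on the set $F=\{i:Z_i\le1\}$ and on the counts outside $F$. The number of singletons is then a sum of independent Bernoulli variables, with variance

$$\sigma^2=\sum_F\frac{x_i}{(1+x_i)^2}\ge\frac U{(1+8B)^2}.$$

Its characteristic function at $t$ has modulus at most $e^{-\sigma^2w^2/2}$, where $w=2|\sin(t/2)|$. By Fourier inversion, every $r$th backward difference of its probability function is bounded in absolute value by

$$\sup_{0\le w\le2}w^re^{-\sigma^2w^2/2}\le\min\{2^r,(r/\sigma^2)^{r/2}\}.$$

At most one profile $\lambda$ of size $M$ has the parts greater than 1 prescribed by the conditioning. For this $\lambda$, the conditional version of $Q_p(\lambda)-(WQ_p)(\lambda)$ is such a difference, and for all other $\lambda$ it is zero. Taking expectations, the sum in (ii) is at most

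$$\Big(\frac{(1+8B)^2r}{\kappa M}\Big)^{r/2}+2^r\rho.\tag{3.5}$$

For (iii), let $\mu$ be a profile of size at most $N$ with $a$ singletons, and let $\mu^+$ have one more singleton. Changing a count $Z_i$ from 0 to 1 multiplies the probability of the vector by $x_i$. This gives an identity of the Good–Turing type,

$$(a+1)Q_p(\mu^+)=E\Big[\sum_ix_i1\{Z_i=0\};\ \lambda(Z)=\mu\Big].$$

Since $a+1\le M$, it follows that $Q_p(\mu)\le\kappa^{-1}Q_p(\mu^+)+\Pr(\lambda(Z)=\mu,\ U<\kappa M)$. Iterating, for $1\le j\le r$,

$$Q_p(\lambda^{(j)})\le\kappa^{-r}\Big\{Q_p(\lambda)+\sum_{m=1}^r\Pr\big(\lambda(Z)=\lambda^{(m)},\ U<\kappa M\big)\Big\}.$$

Hence the sum in (iii) is at most $K_B^r\rho$.

If $1\le r\le cM$ and $c$ is small enough in terms of $B$ and $\theta$, then this bound, (3.4) and (3.5) are all at most $\theta^r$. □

**Theorem 3.1.** For each $\gamma\in(0,1)$ there are $C,c>0$, depending only on $\gamma$, such that for all $N,k\ge2$ and all priors $G,G'$ satisfying Assumption A,

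$$H_{N+1}^2\le C\sqrt N\,\big(H_N^{2(1-\gamma)}+e^{-cN}\big).$$

*Proof:* We may suppose $H_N<1$. Apply Lemma 3.2 with $\theta=23^{-2/\gamma}$, which fixes $B$. Then apply Lemma 3.3 with $\theta=K_B^{-2/\gamma}$. By Lemma 3.1, for each of $\mathcal A=\mathcal A_1,\mathcal A_2$ there are $K\ge2$ and $c'>0$, depending only on $\gamma$, such that

$$\sum_{\mathcal A}h\le9K^{2r}H_N^2+8K^{-2r/\gamma}$$

for all integers $1\le r\le c'M$. This also holds for $r=0$, because $\sum h\le2$.

Take the largest integer $r\in[0,c'M]$ with $K^{2r}H_N^{2\gamma}\le1$. The first term is at most $9H_N^{2(1-\gamma)}$. By the maximality of $r$, the second is at most $8K^{2/\gamma}(H_N^2+K^{-2c'M/\gamma})$. The sums over $\mathcal A_1$ and $\mathcal A_2$ add up to $\sum_{|y|=M}h(y)$, so (3.1) completes the proof. □

**Remark 3.1.** Theorem 3.1 also holds for the profile distributions of any two exchangeable random partitions of the positive integers. By Kingman (1978), such a partition is generated by sampling from random frequencies $p_1\ge p_2\ge\cdots$ with sum at most 1, the remaining mass producing singletons. Keep $p_1,\dots,p_m$, divide the rest of the mass into $m$ equal parts, and permute the $2m$ coordinates at random. This changes the distributions of the profiles of $N$ and $N+1$ trials by $O(N^2/m)$ in total variation. Since the constants do not depend on $k=2m$, we may let $m\to\infty$.

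## 4. RATES OF CONVERGENCE

For an empirical Bayes estimator $\psi_n$, let $Er(G,\psi_n)$ be its Bayes risk averaged over the past data. Its regret is $Er(G,\psi_n)-r(G)=E\|\psi_n(Y)-\varphi_G(Y)\|^2$.

**Definition 4.1.** The minimax regret is $R(n,N,k)=\inf_{\psi_n}\sup_G\{Er(G,\psi_n)-r(G)\}$, where $G$ ranges over the priors satisfying Assumption A.

The estimator $Y/N$ shows that $R(n,N,k)\le1/N$. We bound the regret of $\varphi_n^*$ through the Hellinger error of the fitted marginal, as Jiang and Zhang (2009) and Chen and Wu (2026) do for normal means. Put $L_N=N^{1/3}\log^2N$. The quadratic grid in the next lemma and in Theorem 4.2(c), and the exponent $1/3$ that it produces, come from work on pattern and profile redundancy (Shamir (2006), Acharya, Das and Orlitsky (2012)).

**Lemma 4.1.** For each $\gamma\in(0,1)$ there is $C$, depending only on $\gamma$, with the following property. For each $N$ there are linear spaces $V_0,V_1,\dots$ of functions on the profiles of size $N$, with $\dim V_\nu\le e^{CL_N}2^{\gamma\nu}$, such that every $q_G$ can be written as

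$$q_G=\sum_{\nu\ge0}v_\nu,\qquad v_\nu\in V_\nu,\qquad\|v_\nu\|_1\le9\sqrt N\,2^{-\nu}.$$

*Proof:* It suffices to decompose the profile distribution for a fixed $p$ and then integrate. Identify the profile having $a_j$ parts equal to $j$ with the monomial $\prod_{j\ge1}t_j^{a_j}$. Summable functions on profiles become power series, on which $\|\cdot\|_1$ is submultiplicative. Put $t_0=1$, $b_m(x)=e^{-x}x^m/m!$ and $F(x)=\sum_{m\ge0}b_m(x)t_m$. With $x_i=Np_i$, the profile of independent Poisson counts with means $x_i$ has distribution $\prod_iF(x_i)$.

Expand $F(x)$ in a Taylor series about $g^2$, where $g=\lfloor\sqrt x\rfloor$. We have $\|F^{(d)}(0)\|_1=2^d$. For $x>0$, the identity $\sum_mb_m(x+s)b_m(x+s')/b_m(x)=e^{ss'/x}$ gives $\sum_mb_m^{(d)}(x)^2/b_m(x)=d!/x^d$. By the Cauchy–Schwarz inequality, $\|F^{(d)}(g^2)\|_1\le\sqrt{d!}/g^d$ for $g\ge1$, and in that case $0\le x-g^2\le3g$. So in all cases the Taylor term of order $d\ge1$ has norm at most

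$$x\,3^d/\sqrt{d!}\le C_0\,x\,4^{-d},$$

where $C_0\ge1$ is an absolute constant.

Let $D=\lceil\log_2(2C_0N)\rceil$. Write $F(x_i)=F_{i,0}+\sum_{d>D}F_{i,d}$, where $F_{i,0}$ collects the terms of order at most $D$ and $F_{i,d}$ is the term of order $d$. Since $\|F(x_i)\|_1=1$,

$$\|F_{i,0}\|_1+\sum_{d>D}2^d\|F_{i,d}\|_1\le1+2C_0x_i2^{-D}\le1+p_i .$$

Expand $\prod_iF(x_i)$ and collect the terms $\prod_iF_{i,d_i}$ with $\sum_id_i=\nu$. Their sum has norm at most $e\,2^{-\nu}$. Restrict it to profiles of size $N$ and divide by $b_N(N)\ge1/(3\sqrt N)$. This defines $v_\nu$, with the required norm.

It remains to count dimensions. The set $\Gamma=\{\lfloor\sqrt{x_i}\rfloor:i\le k\}$ consists of distinct nonnegative integers whose squares sum to at most $N$. So it has at most $J=\lfloor3N^{1/3}\rfloor$ elements, and there are at most $(N+1)^J$ possible sets $\Gamma$. For a given $\Gamma$, $v_\nu$ is a linear combination of restrictions of products $XX'$ of the following form:

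- $X$ is a monomial in the series $F^{(d)}(g^2)$, $g\in\Gamma$, $d\le D$, each with its constant term removed.
- $X'$ is a monomial in the series $F^{(d)}(g^2)$, $g\in\Gamma$, $d>D$, whose orders $d$ sum to $\nu$.

If $X$ has degree greater than $N$, the restriction vanishes. This leaves at most $(N+1)^{J(D+1)}$ choices of $X$. Evaluating the generating function of the choices of $X'$ at $2^{-\gamma}$ bounds their number by $2^{\gamma\nu}\prod_{d\ge1}(1-2^{-\gamma d})^{-J}$. The product of the three counts is at most $e^{CL_N}2^{\gamma\nu}$. □

**Lemma 4.2.** Under Assumption A, for each $\gamma\in(0,1)$ there is $C$, depending only on $\gamma$, such that $EH^2(q_{\hat G_n},q_G)\le e^{CL_N}n^{\gamma-1}$.

*Proof:* We use the bracketing method (see Wong and Shen (1995)). The value of $C$ may change from line to line. Apply Lemma 4.1 with $\gamma/4$. By Auerbach's lemma, each $V_\nu$ has a basis $\{w_{\nu j}\}$ with $\|w_{\nu j}\|_1=1$ in which every coordinate of every $v\in V_\nu$ is at most $\|v\|_1$ in absolute value. Let $\nu_0\ge0$ be the least integer with

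$$9\sqrt N\sum_{\nu>\nu_0}2^{-\nu}\dim V_\nu\le\frac1{4n}.$$

Then $2^{3\nu_0/4}\le e^{CL_N}n$, and so $d:=\sum_{\nu\le\nu_0}\dim V_\nu\le e^{CL_N}n^{\gamma/3}$.

Given $q_{G'}$, discard its terms with $\nu>\nu_0$, round the remaining $d$ coordinates to the nearest multiples of $1/(2nd)$, and add the fixed function

$$\frac1{4nd}\sum_{\nu\le\nu_0,\,j}|w_{\nu j}|+9\sqrt N\sum_{\nu>\nu_0,\,j}2^{-\nu}|w_{\nu j}| .$$

The result $u$ satisfies $u\ge q_{G'}$ and $\|u-q_{G'}\|_1\le1/n$. As $G'$ varies, $u$ ranges over a finite set $\mathcal U$ with

$$\log|\mathcal U|\le d\log(36\sqrt N\,nd+3)\le e^{CL_N}n^\gamma.$$

For $u\in\mathcal U$ let $\Lambda(u)=\prod_j\{(u/q_G)(\lambda(Y^{(j)}))\}^{1/2}$. Since $2\sum\sqrt{uq_G}=\|u\|_1+1-H^2(u,q_G)$,

$$E\Lambda(u)\le\exp\{1/2-nH^2(u,q_G)/2\}.$$

The element $\hat u$ associated with $\hat G_n$ has $\Lambda(\hat u)\ge1$. Therefore

$$E\,e^{nH^2(\hat u,q_G)/2}\le\sum_{u\in\mathcal U}e^{nH^2(u,q_G)/2}E\Lambda(u)\le e^{1/2}|\mathcal U|.$$

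By Jensen's inequality, $EH^2(\hat u,q_G)\le(1+2\log|\mathcal U|)/n$. Also $H^2(\hat u,q_{\hat G_n})\le1/n$, and the triangle inequality completes the proof. □

We can now state the regret bound.

**Theorem 4.1.** For each $\gamma\in(0,1)$ there are $C,c>0$, depending only on $\gamma$, such that for all $n\ge1$, $N,k\ge2$ and all $G$ satisfying Assumption A,

$$Er(G,\varphi_n^*)-r(G)\le\exp(CN^{1/3}\log^2N)\,n^{\gamma-1}+Ce^{-cN}.$$

*Proof:* Condition on the past data, and apply Lemma 2.1 and Theorem 3.1 with $G'=\hat G_n$ and with $\gamma/2$ in place of $\gamma$. By Jensen's inequality, the regret is at most

$$C\sqrt N\,\Big[\{EH^2(q_{\hat G_n},q_G)\}^{1-\gamma/2}+e^{-cN}\Big].$$

Now apply Lemma 4.2 with $\gamma/2$, use $(1-\gamma/2)^2\ge1-\gamma$, and absorb the factor $\sqrt N$ by changing $C$ and $c$. □

The next theorem accounts for the dependence on $n$, the exponential term, the exponent $1/3$ and the symmetry assumption.

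**Theorem 4.2.** There are absolute constants $c_0>0$ and $N_0$ such that, for $n\ge1$ and $N,k\ge2$:

(a) $R(n,N,k)\ge c_0/(nN)$.

(b) If $k\ge3$, then $R(n,N,k)\ge16^{-N-1}/4$.

(c) If $N\ge N_0$, $k\ge N^{1/3}$ and $\log n\le c_0(N/\log N)^{1/3}$, then $R(n,N,k)\ge c_0/N$.

(d) If $k\ge4N^4$, the minimax regret over all priors, symmetric or not, is at least $1/(64N^2)$.

*Proof:* Let $\omega$ be the total variation distance between the distributions of the past data under two priors $G$ and $G'$. Since $\|a-b\|^2+\|a-b'\|^2\ge\|b-b'\|^2/2$, every estimator has, under one of these priors, regret at least

$$\frac{1-\omega}4\sum_y\min\{f_G(y),f_{G'}(y)\}\,\|\varphi_G(y)-\varphi_{G'}(y)\|^2.\tag{4.1}$$

To *symmetrize* a probability vector will mean to pad it with zeros to length $k$ and permute its coordinates uniformly at random.

(a) Symmetrize $((1+u)/2,(1-u)/2)$, with $u=1/2$ for $G$ and $u=1/2+\eta$ for $G'$, where $\eta=1/(10\sqrt{nN})$. The past data are a randomization of $nN$ Bernoulli trials, each with Kullback–Leibler divergence at most $4\eta^2/3$. By Pinsker's inequality $\omega\le0.1$, and the total variation distance between $f_G$ and $f_{G'}$ is also at most $0.1$.

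Under $G$, with probability at least $1/2$, the largest count exceeds the second largest by some $s\ge1$. The Bayes estimate for the leading category is then $\{1+u\tanh(s\operatorname{artanh}u)\}/2$. Its values under the two priors differ by at least $\eta/4$. So (4.1) is at least $(0.9/4)(0.4)\eta^2/16$.

(b) Let $M=N+1$ and $w=(1+\cos t)/2$, where $t$ has density $(1+\cos Mt)/\pi$ on $[0,\pi]$ for $G$ and density $(1-\cos Mt)/\pi$ for $G'$. Symmetrize $(w/2,w/2,1-w)$. Polynomials in $w$ of degree at most $N$ have equal expectations under the two densities. Hence $f_G=f_{G'}$ and $\omega=0$.

The two expectations of $w^M$ differ by $2\cdot4^{-M}$. The polynomial $\sum_ip_i^M=2(w/2)^M+(1-w)^M$ has leading coefficient of modulus at least $1/2$, so its two expectations differ by at least $4^{-M}$. With probability $a=E\sum_iP_i^N$, all $N$ trials fall in one category. The Bayes estimate for that category is then $a^{-1}E\sum_iP_i^M$. Thus the sum in (4.1) is at least $a(4^{-M}/a)^2\ge16^{-M}$.

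(c) Let $A=16\log N$, $J=\lfloor\{N/(100A)\}^{1/3}\rfloor$ and $\eta=1/(10\sqrt N)$. For $z\in\{0,1\}^J$ and $s\in\{0,1\}$, define $p(z,s)$ by

$$p_j=\frac{A(2j+z_j)^2}N\quad(j\le J),\qquad p_{J+1}=\frac14+s\eta,\qquad p_{J+2}=1-\sum_{j\le J+1}p_j .$$

The first $J$ coordinates sum to at most $0.09$. For large $N$ we have $p_{J+2}\ge0.65$ and $J+2\le k$. For a function $\sigma:\{0,1\}^J\to\{0,1\}$, obtain the prior $G_\sigma$ by drawing $z$ uniformly and symmetrizing $p(z,\sigma(z))$.

By the Chernoff bound, a binomial variable $X$ satisfies $\Pr(|\sqrt X-\sqrt{EX}|\ge t)\le2e^{-t^2}$. So, except with probability $2(J+2)N^{-4}\le N^{-3}$, we have $|\sqrt{Y_i}-\sqrt{NP_i}|<\sqrt A/2$ for all $i$. On this event, for large $N$, the two largest counts locate $p_{J+2}$ and $p_{J+1}$. Rounding $\sqrt{Y_i/A}$ to the nearest integer recovers the other coordinates, and hence $z$. An estimator that knows $\sigma$ then recovers $P$ exactly. Thus $r(G_\sigma)\le2N^{-3}$.

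Now choose $\sigma$ uniformly at random, and reveal the vectors $z$ and the permutations of all $n+1$ experiments. For small $c_0$ and large $N$ we have $n\le2^{J-1}$. So with probability at least $1/2$ the current $z$ differs from all past ones. In that case $s=\sigma(z)$ is a fair coin independent of the past data.

The distributions of the $N$ current trials under $s=1$ and $s=0$ have divergence at most $6N\eta^2=0.06$, and hence total variation distance less than $1/2$. Since $\|p(z,1)-p(z,0)\|^2=2\eta^2$, the conditional expected loss of any estimator is at least $\eta^2/4$. Averaging over $\sigma$ gives $R(n,N,k)\ge\eta^2/8-2N^{-3}$, which proves (c).

(d) We use the polynomial construction of $N$-wise independent variables (Joffe (1974)). Choose a prime $m$ with $N^2\le m\le2N^2$, and label $m^2$ of the categories by pairs of residues modulo $m$. Let $P$ be uniform on the graph of a random polynomial modulo $m$. The polynomial is uniform among those of degree less than $N$ for $G$, and among those of degree at most $N$ for $G'$. In both cases its values at any $N$ distinct points are independent and uniform. Hence $f_G=f_{G'}$ and $\omega=0$.

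With probability at least $1/2$, the $N$ trials have distinct first coordinates. Then $\varphi_G(Y)$ is uniform on the graph of the interpolating polynomial. In contrast, $\varphi_{G'}(Y)$ gives mass $m^{-2}$ to every pair whose first coordinate was not observed. Their squared distance is $(m-N)m^{-2}(1-1/m)\ge1/(4m)$. So (4.1) is at least $1/(32m)\ge1/(64N^2)$. □

**Corollary 4.1.** Let $N\to\infty$, with $n$ and $k\ge2$ allowed to depend on $N$.

(a) If $k\ge N^{1/3}$ and $\log n\le c_0(N/\log N)^{1/3}$, then $R(n,N,k)$ is of exact order $1/N$.

(b) If $N^{1/3}\log^2N=o(\log n)$ and $\log n=o(N)$, then $R(n,N,k)=n^{-1+o(1)}$.

(c) If $k\ge3$ and $\log n\ge aN$ for a fixed $a>0$, then $R(n,N,k)=e^{-\Theta(N)}$.

The rate in (a) is attained by $Y/N$, which ignores the past. The rates in (b) and (c) are attained by $\varphi_n^*$.

*Proof:* The lower bounds are parts (c), (a) and (b) of Theorem 4.2, respectively. The upper bound in (a) is $R(n,N,k)\le1/N$. The upper bounds in (b) and (c) follow from Theorem 4.1, with $\gamma$ arbitrarily small in (b) and $\gamma=1/2$ in (c). □

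## BIBLIOGRAPHY

Acharya, J., Das, H. and Orlitsky, A. (2012). Tight bounds on profile redundancy and distinguishability. *Adv. Neural Inf. Process. Syst.*, **25**.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Good, I.J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*, **40**, 237–264.

Han, Y., Niles-Weed, J., Shen, Y. and Wu, Y. (2025). Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, **37**, 1647–1684.

Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *Ann. Probab.*, **2**, 161–162.

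Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.*, **27**, 887–906.

Kingman, J.F.C. (1978). The representation of partition structures. *J. London Math. Soc.* (2), **18**, 374–380.

Li, X. and Yang, C. (2026). Recalibrating many questions with few labels: minimax rates and identification limits. arXiv:2610.18488.

Liang, T. (1989). Empirical Bayes estimation of binomial parameter with symmetric priors. Technical Report 89–13, Department of Statistics, Purdue University.

Orlitsky, A. and Suresh, A.T. (2015). Competitive distribution estimation: why is Good–Turing good. *Adv. Neural Inf. Process. Syst.*, **28**.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.*, **1**, 157–163.

Robbins, H. (1964). The empirical Bayes approach to statistical decision problems. *Ann. Math. Statist.*, **35**, 1–20.

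Shamir, G.I. (2006). Universal lossless compression with unknown alphabets: the average case. *IEEE Trans. Inform. Theory*, **52**, 4915–4944.

Skibinsky, M. (1968). Minimax estimation of a random probability whose first $N$ moments are known. *Ann. Math. Statist.*, **39**, 492–501.

Wong, W.H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, **23**, 339–362.
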